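# Ensemble Sampling Has No Polynomial Regret Bound in Low-rank Tensor Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ensemble sampling replaces the posterior in Thompson sampling by least-squares fits to randomly perturbed rewards and priors. It is provably efficient in linear bandits. Zhou et al. (2020) proposed it for low-rank tensor bandits and left its regret open. We show that it admits no regret bound of the form $\mathrm{poly}(p)\,n^{1-\gamma}$ with $\gamma>0$, where $p$ is the dimension and $n$ the horizon. This holds for every ensemble size, with a correct model and exact optimization. First, on a rank-one $p\times2$ matrix with the standard Gaussian prior, an infinite ensemble has Bayes regret $\Omega(n)$ for $\exp(p^{\Omega(1)})$ rounds, while Thompson sampling has $\tilde O(\sqrt{pn}+p)$. The failure extends to every tensor order and ensemble size. Second, it persists in contextual tensor bandits when the core tensor is left unpenalized, as Zhou et al. propose. Third, on a bounded tensor of rank $(3,3,1)$, no polynomial inflation of the perturbations gives their algorithm a polynomial frequentist bound.

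## 1 Introduction

When a platform shows an advertisement to a user on a given day, the expected reward is one entry of a tensor indexed by users, days and advertisements. A low-rank model lets the platform share information among these entries. Zhou et al. (2020) formalized the resulting sequential problem as the stochastic low-rank tensor bandit, in which some modes may be contexts that the agent cannot choose.

Their algorithm for the contextual problem, and the best performer in all their experiments, is `tensor ensemble sampling`. It follows the general recipe of Lu and Van Roy (2017), which is also used in recommendation (Lu et al., 2018) and deep reinforcement learning (Osband et al., 2018). Each member of an ensemble draws an *anchor* from the Gaussian prior, adds Gaussian noise to the rewards, and fits the model with a ridge penalty centered at its anchor. The agent acts greedily for a random member. In a linear Gaussian model a fresh member is an exact posterior sample. The method is needed, however, for nonlinear models, where the posterior is intractable.

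Zhou et al. bound the Bayes regret of any approximate Thompson sampler by a $\sqrt n$ term plus the cumulative Hellinger distance between its action distribution and that of exact Thompson sampling. They leave the control of this distance for their algorithm as an open problem. Behind it lies a basic question: if the prior is correct, the ensemble is large and the optimization is exact, does ensemble sampling explore about as well as Thompson sampling?

We show that it does not, already at rank one. Table 1 lists the results. At the longest horizons covered, $p$ is polylogarithmic in $n$. Ensemble sampling then has regret $n^{1-o(1)}$, while the benchmark has $n^{1/2+o(1)}$. The Hellinger term also grows linearly (Corollary 1).

| Setting | Ensemble size | Lower bound | Horizon up to | Benchmark |
|---|---|---|---|---|
| Standard prior, $p\times2$, fixed core (Thm 1) | $M\ge n^2$ | $cn$ | $\exp(p^{1/10})$ | $\tilde O(\sqrt{pn}+p)$ |
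| Standard prior, order $d$, fixed core (Thm 1) | any | $np^{-C}e^{-C\sqrt{\log n}}$ | $\exp(p^{1/(5d)})$ | $\tilde O(\sqrt{p^dn}+p^d)$ |
| Informative prior, contextual, free core (Thm 2) | any | $np^{-3}$ | $\exp(p^{1/16})$ | $\tilde O(\sqrt{pn}+p^{3/2})$ |
| Fixed tensor, contextual, free core, inflation up to $H\ge p$ (Thm 3) | any | $nH^{-C}$ | $e^{cp}$ | $\tilde O(p\sqrt n+p^2)$ |

*Table 1. Regret of ensemble sampling. The first three rows concern Bayes regret under the algorithm's own prior, and their benchmark is exact Thompson sampling. The last row concerns frequentist regret, and its benchmark is UCB (Auer et al., 2002) run separately in each context.*

There are two causes. In the Bayesian results, the algorithm minimizes over many nuisance parameters that the posterior would integrate out. The resulting bias favors the actions already played and grows as more are played. In the frequentist result, the model spends a spare unit of rank on fitting the perturbations, so it cannot use that unit to be optimistic about an untried action.

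Three lines of research are closest to ours. The first gives upper bounds for ensemble sampling. Qin et al. (2022) showed that a large ensemble matches the Bayes regret bound of Thompson sampling in linear Gaussian bandits. Janz et al. (2024a), Lee and Oh (2024), Janz et al. (2026) and Hwang and Oh (2026) obtained frequentist bounds in linear bandits with small ensembles. Sun et al. (2025) treated generalized linear models and neural networks in the tangent-kernel regime. Ishfaq et al. (2021) analyzed Gaussian reward perturbations for general function classes under an anti-concentration assumption. Our results show that guarantees of this kind do not extend to multilinear models without further assumptions.

The second line concerns failures of randomized exploration. Janz et al. (2026) proved linear regret when a linear ensemble is too small. Phan et al. (2019) constructed approximate posteriors that cause linear regret. Closest to us, Janz et al. (2024b) showed that additive reward perturbations bias the likelihood of a Rayleigh bandit, and demonstrated the resulting linear regret experimentally. Here the likelihood is Gaussian, so that bias is absent, and the ensemble may be infinite. To our knowledge, Theorems 1 and 2 are the first superpolynomial separations between arbitrarily large ensembles and Thompson sampling in a correctly specified Gaussian model.

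The third line concerns estimation. It is known that randomize-then-optimize samplers are inexact in nonlinear models unless they are reweighted (Bardsley et al., 2014; Ba et al., 2021). The bias of joint optimization over many nuisance parameters goes back to Neyman and Scott (1948), and Levin et al. (2009) analyzed a bilinear version in blind deconvolution. An inexact sampler can still explore well. Our contribution is to show that here the bias stops the agent from collecting the data that would correct it.

Section 2 fixes notation. Section 3 defines the algorithm and treats tensor bandits without context. Section 4 treats contextual tensor bandits. The supplement contains all proofs.

## 2 Notation and Tensor Algebra

We write $[k]=\{1,\dots,k\}$, $\circ$ for the outer product, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ for the Euclidean, Frobenius and operator norms. The largest absolute entry of a tensor is $\|\cdot\|_\infty$. A tensor has Tucker rank at most $(r_1,\dots,r_d)$ if it can be written as
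$$\mathcal S\times_1\mathbf U_1\times_2\cdots\times_d\mathbf U_d,$$
with a core $\mathcal S\in\mathbb R^{r_1\times\cdots\times r_d}$ and factors $\mathbf U_k\in\mathbb R^{p_k\times r_k}$. At rank one the core is a scalar. *Row $i$* is the set of entries with first index $i$. A *fiber* is obtained by fixing all indices but one.

The letters $c,C$ denote positive constants that depend at most on $d$ and may change from line to line. The notation $\tilde O$ hides logarithmic factors.

## 3 Tensor Bandits

Let $\mathcal X\in\mathbb R^{p_1\times\cdots\times p_d}$ be the reward tensor. In round $t$ the environment supplies the first $d_0$ indices of an entry $I_t$, and the agent chooses the others. The case $d_0=0$ has no context. The agent observes
$$y_t=\mathcal X_{I_t}+\epsilon_t,\qquad \epsilon_t\sim N(0,1)\text{ independent}.$$
Let $I_t^*$ be the best entry compatible with the context. The regret is $\mathrm R_n=\sum_{t\le n}(\mathcal X_{I_t^*}-\mathcal X_{I_t})$. The Bayes regret $\mathrm{BR}_n$ is its expectation when $\mathcal X$ is drawn from the prior.

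### 3.1 Tensor Ensemble Sampling

As in Zhou et al. (2020), the rows of the factors have independent priors $[\mathbf U_k]_{i,\cdot}\sim N(\boldsymbol\mu_{k,i},\sigma_k^2\mathbf I)$. The other inputs are the ranks, the ensemble size $M$, the nominal noise level $\sigma$ and the perturbation level $\tilde\sigma$.

**Algorithm 1** (`tensor ensemble sampling`). Each member $m$ draws anchors $\mathbf U_{1}^0,\dots,\mathbf U_{d}^0$ from the prior and perturbations $\omega_{1m},\omega_{2m},\dots\sim N(0,\tilde\sigma^2)$, all independently. In round $t$:

1. Draw $m_t$ uniformly from $[M]$.
2. With the anchors of member $m_t$, fit $\mathcal Y=\mathcal S\times_1\mathbf U_1\cdots\times_d\mathbf U_d$ by minimizing
$$J=\sum_{s<t}\big(y_s+\omega_{sm_t}-\mathcal Y_{I_s}\big)^2+\sum_{k=1}^d\frac{\sigma^2}{\sigma_k^2}\,\|\mathbf U_k-\mathbf U_k^0\|_F^2. \tag{1}$$
3. Observe the context and play the compatible entry with the largest fitted value, breaking ties uniformly.

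The case $M=\infty$ means that a new member is used in every round. Step 2 returns any global minimizer, or any point within $1$ of the infimum if no minimizer exists. In round 1 it returns the anchors and the all-ones core.

We consider two treatments of the core. A *fixed core* is known. Every unknown parameter then has a Gaussian prior and an anchor, as in Lu and Van Roy (2017). A *free core* is optimized in (1) without a penalty, as in Zhou et al. (2020). Their pseudocode also rescales anchor columns to unit length, a step we discuss in Section S.3.3.

The following benchmark uses the argument of Russo and Van Roy (2014).

**Proposition 1.** *Let $Q=p_1\cdots p_d\ge2$, and let $\beta\ge1$ satisfy $\mathbb E(\|\mathcal X\|_\infty-\beta)_+\le1/n$. Exact Thompson sampling has $\mathrm{BR}_n\le C\sqrt{Qn\log(Qn)}+CQ\beta$.*

### 3.2 Regret Analysis under the Standard Prior

**Assumption 1.** There is no context, $d\ge2$, and $\mathcal X=\mathbf u^*\circ\mathbf v_2^*\circ\cdots\circ\mathbf v_d^*$ with independent $N(0,1)$ coordinates. The dimensions satisfy $p_1=p$, $p_2\ge2$ and $q:=\max_{k\ge2}p_k\le p$. Algorithm 1 uses this prior, the fixed core $1$, $\sigma=1$ and any $\tilde\sigma\in[0,1]$.

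Modes of dimension one are allowed. The assumption therefore also covers an unknown core with its own standard Gaussian prior and anchor.

To see what goes wrong, suppose all plays so far lie on the fiber $\mathcal F=\{(i,1,\dots,1):i\in[p]\}$. Let row $i$ have $N_i$ plays, average reward $\bar y_i$ and average perturbed reward $\tilde y_i$. Put $\lambda=v_{21}\cdots v_{d1}$. Integrating out $\mathbf u$ gives, as twice the negative log-likelihood of $\lambda$ up to a constant,
$$\sum_i\frac{\bar y_i^2}{\lambda^2+1/N_i}+\sum_i\log(\lambda^2+1/N_i), \tag{2}$$
where the sums run over played rows. Minimizing (1) over $\mathbf u$ gives instead the data term
$$\Phi(\lambda)=\sum_i\frac{(\tilde y_i-\lambda u_i^0)^2}{\lambda^2+1/N_i}. \tag{3}$$
For a fresh member with $\tilde\sigma=1$, the mean of $\Phi$ is a constant plus the first sum in (2). The logarithmic term is missing, so every played row pushes $|\lambda|$ upward. The next lemma quantifies this.

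**Lemma 1.** *Suppose all plays lie on $\mathcal F$. Let $\tilde{\mathbf y}$ and $\mathbf a$ collect $\tilde y_i$ and $u_i^0$ over the played rows, and put $Y=\|\tilde{\mathbf y}\|$ and $c_0=1/(18\sqrt d)$. If $b$ and $w$ satisfy*
$$1\le b\le c_0w,\quad w^d\le Y,\quad 2\|\mathbf a\|^2\le Y^2,\quad |\langle\tilde{\mathbf y},\mathbf a\rangle|\le \frac{Y^2}{w^{d-1}},\quad \max_{k,j}|v_{kj}^0|\le b,$$
*then every minimizer of (1) has $|\hat v_{k1}|\ge c_0w$ for $k=2,\dots,d$.*

After $p$ rows have been played, a fresh member has $|\hat v_{k1}|\gtrsim p^{1/(2d)}$, while each untried index keeps its standard Gaussian anchor. Leaving the fiber then requires an extremely rare anchor.

**Theorem 1.** *Suppose Assumption 1 holds, $p\ge C$ and $n\le\exp(p^{1/(5d)})$.*

*(a) If $M\ge n^2$, including $M=\infty$, then $\mathrm{BR}_n\ge q^{-C}n$.*

*(b) For every $M$, $\mathrm{BR}_n\ge n\,p^{-C}\exp(-C\sqrt{\log n})$.*

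The proof is in Section S.1.1. For a $p\times2$ matrix, part (a) gives $\mathrm{BR}_n\ge cn$ with an absolute constant. Proposition 1 applies with $\beta=C\log^{d/2}(np)$ and gives the benchmarks in Table 1.

**Remark 1.** Objective (1) is usually minimized by alternating least squares. Suppose $\tilde\sigma=1$ and the anchors and perturbations are redrawn before each block update. Each update is then an exact draw from a conditional posterior (Papandreou and Yuille, 2010), and the procedure is a Gibbs sampler. The error in (3) thus comes from optimizing all blocks against one shared perturbation. We make no claim about the mixing time of this Gibbs sampler.

## 4 Contextual Tensor Bandits

A free core absorbs the overall scale of the factors, so Lemma 1 does not apply to it. We now show that this version fails as well.

### 4.1 Bayes Regret with a Free Core

Consider $p$ users and two actions. In each round a user arrives independently and uniformly at random. Split the users into groups $G_1$ and $G_2$ whose sizes differ by at most one. Put
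$$L=p^{1/16},\qquad\kappa=L^{-2},\qquad\tau=L^{-12},\qquad z=3\sqrt{\log p}.$$

**Assumption 2.** The reward matrix is $\mathcal X=s^*\,\mathbf u^*\circ\mathbf v^*$, with any core $s^*\ge\sqrt p$ and independent factors
$$u_i^*\sim N(1,\kappa^2)\ (i\in G_1),\qquad u_i^*\sim N(-2,\kappa^2)\ (i\in G_2),\qquad\mathbf v^*\sim N\big((1+z\tau,1),\tau^2\mathbf I\big).$$
Algorithm 1 uses this prior, a free core, $\sigma=1$ and any $\tilde\sigma\in[0,L]$.

**Theorem 2.** *Suppose Assumption 2 holds and $p\ge C$. For every $M\le\infty$ and every $n\le\exp(p^{1/16})$,*
$$\mathrm{BR}_n\ge n/p^3.$$

The proof is in Section S.1.2, and Table 1 uses $s^*=\sqrt p$. The prior suggests giving action 1 to $G_1$ and action 2 to $G_2$. While the agent does so, no user sees both actions, and the actions can be compared only through the prior. The fit overestimates $sv_1$ by a factor near $1+\kappa^2$ and $sv_2$ by a factor near $1+\kappa^2/4$. A single free core cannot remove both biases. The ensemble becomes nearly certain that its initial policy is right, whether or not it is.

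Let $P_t^*$ and $\bar P_t$ be the conditional laws of $I_t^*$ and $I_t$ given the history and the current context. Write $\mathbf d_{\rm H}(P_t^*\|\bar P_t)=\|\sqrt{P_t^*}-\sqrt{\bar P_t}\|$. The next result answers the question of Zhou et al. (2020) about this distance.

**Corollary 1.** *The sum $\sum_{t\le n}\mathbb E\,\mathbf d_{\rm H}(P_t^*\|\bar P_t)$ is at least $q^{-C}n-2$ in the setting of Theorem 1(a), and at least $p^{-3}n-2$ in the setting of Theorem 2.*

### 4.2 Frequentist Regret with Inflated Perturbations

In linear bandits, frequentist guarantees are usually obtained by enlarging the perturbations by a factor polynomial in the dimension and $\log n$. In Algorithm 1, increasing $\tilde\sigma$ inflates the reward perturbations. Increasing $\sigma$ and the $\sigma_k$ together inflates the anchors and leaves the ridge weights unchanged. Neither suffices for tensors.

**Theorem 3.** *Let $p\ge C$, $H\ge p$ and $H^C\le n\le e^{cp}$. There are a tensor $\mathcal X\in[0,1]^{p\times p\times2}$ of Tucker rank $(3,3,1)$ and a sequence of independent contexts in $[p]^2$ with the following property. Algorithm 1 with a free core, the correct ranks and zero prior means has*
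$$\mathbb E\,\mathrm R_n\ge n/H^C$$
*for every $M\le\infty$, all $\sigma_1,\sigma_2,\sigma_3>0$, all $\sigma\in(0,H]$ and all $\tilde\sigma\in[0,H]$.*

The proof is in Section S.1.3. In this instance action 1 is optimal in every context, by a gap of at least $1/4$. One context first appears halfway through the horizon. The other contexts are explained by a rank-two matrix, which predicts that action 1 is bad in the new one. To overturn that prediction, a member must devote its third unit of rank to the new context. It can then reduce the loss by about $6p(1+\tilde\sigma^2)$ by fitting noise. Using that unit freely reduces the loss by about $8p(1+\tilde\sigma^2)$, and inflation only widens the difference. The effect resembles the masking of a weak spike by a random matrix (Baik et al., 2005).

**Remark 2.** Our theorems concern global minimizers of (1) and make no claim about local optimizers. We have not determined the Bayes regret for a free core under a centered prior, where Theorem 3 gives only a worst-case bound. The exponents are not optimized, and the proofs require dimensions far larger than those in the experiments of Zhou et al. (2020).

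---

# Supplementary Materials

Section S.1 proves the theorems, Section S.2 proves Lemma 1, and Section S.3 contains auxiliary results. Besides Gaussian tail bounds and Chernoff bounds, we use three standard facts.

- **(F1)** The average of $\ell$ independent variables with bounded sub-exponential norms is within $C(x/\sqrt\ell+x^2/\ell)$ of its mean with probability at least $1-2e^{-x^2}$ (Bernstein's inequality; Vershynin, 2018).
- **(F2)** Running averages of i.i.d. variables form a reverse martingale, so Doob's inequalities apply. For standard normal $g_j$, the variable $g^\#=\sup_N|N^{-1}\sum_{j\le N}g_j|$ satisfies $\mathbb E(g^\#)^2\le4$ and $\mathbb P(g^\#>x)\le2e^{-x^2/2}$. For nonnegative i.i.d. $\xi_j$, some running average exceeds $K$ with probability at most $\mathbb E\xi_1/K$.
- **(F3)** For fixed $\delta>0$ and large $k$, a $k\times k$ standard Gaussian matrix has operator norm at least $(2-\delta)\sqrt k$ with probability at least $1-e^{-c_\delta k}$ (see Davidson and Szarek, 2001).

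## S.1 Proofs of Main Theorems

### S.1.1 Proof of Theorem 1

Let $K$ be a large integer depending only on $d$. The constants $C_1,C_2,\dots$ depend on $d$ but not on $K$. The first action is independent of $\mathcal X$, so we relabel indices to make it $(1,\dots,1)$.

Suppose all plays lie on $\mathcal F$. Coordinates that do not enter the loss equal their anchors. Write $\hat X_i=\hat\lambda\hat u_i$ for the fitted value at $(i,1,\dots,1)$. For a played row,
$$\hat X_i=\frac{N_i\hat\lambda^2}{1+N_i\hat\lambda^2}\,\tilde y_i+\frac{\hat\lambda}{1+N_i\hat\lambda^2}\,u_i^0, \tag{S1}$$
and the second coefficient is at most $\min(1/2,1/|\hat\lambda|)$ in absolute value. When Lemma 1 applies, put $\rho=b/(c_0w)\le1$. Then
$$\text{every fitted entry of row }i\text{ outside }\mathcal F\text{ has absolute value at most }\rho|\hat X_i|. \tag{S2}$$
If $w=Y^{1/d}\ge b$, the inner-product condition of Lemma 1 follows from $|\langle\tilde{\mathbf y},\mathbf a\rangle|\le bY$.

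**Step 1: ensembles with $M<p^2$.** Let $b=C_1\sqrt{\log p}$ and $L=Kb$. By (F2), with probability at least $1/2$ the following are all at most $b$ in absolute value: every anchor coordinate of every member, and every running average of the noise and of each member's perturbations. Independently, with probability at least $p^{-C}$, we have $u_1^*,v_{21}^*,\dots,v_{d1}^*\in[L,2L]$ and $v_{22}^*\ge4L$.

On these events, suppose only $(1,\dots,1)$ has been played. Lemma 1 with $w=Y^{1/d}\ge L/2$ gives $|\hat v_{k1}|>b$. Exchanging the roles of the first two modes gives $|\hat u_1|>b$. By (S1), $\hat X_1>0$. So $(1,\dots,1)$ is the unique largest fitted entry, and it is played forever. Each round costs at least $1$, which proves (b) for $M<p^2$.

**Step 2: a favorable environment.** Fix $L$ with $K\sqrt{\log q}\le L\le p^{1/(10d)}$. Attach to row $i$ its value $u_i^*$ and the noise sequence for successive plays of $(i,1,\dots,1)$. These objects are i.i.d. and do not affect the agent before row $i$ is played. We may therefore assign them, and number the rows, in order of first play.

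Let $\epsilon_i^\#$ be the supremum of the absolute running averages of the noise in row $i$. Let $\mathcal E$ be the following event.

- **(E1)** $v_{21}^*,\dots,v_{d1}^*,u_p^*\in[L,2L]$, $\ v_{22}^*\ge4L$, and $u_1^*,\dots,u_K^*\in[-2L,-L]$.
- **(E2)** For all $\ell\le p$, $\ \sum_{i\le\ell}(u_i^*)^2\ge\ell/2$ and $\sum_{i\le\ell}(\epsilon_i^\#)^2\le K\ell$.
- **(E3)** $|u_i^*|\le2\sqrt{\log p}$ for $K<i<p$, and $\epsilon_i^\#\le2\sqrt{\log p}$ for all $i$. At least $p/20$ rows have $u_i^*\ge1$ and $\epsilon_i^\#\le3$.

Condition (E1) has probability at least $e^{-CL^2}$. Given (E1), the first part of (E2) can fail only if the random walk $\sum_{K<i\le\ell}\{(u_i^*)^2-1/2\}$, $\ell<p$, drops below $-K/2$. The walk has positive drift, so this has probability at most $1/10$ for large $K$. The second part fails with probability at most $4/K$ by (F2), and (E3) fails with probability $o(1)$. Hence $\mathbb P(\mathcal E)\ge e^{-CL^2}$.

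Fix an environment in $\mathcal E$, and put $\lambda^*=v_{21}^*\cdots v_{d1}^*\in[L^{d-1},(2L)^{d-1}]$. Since $v_{22}^*\ge2v_{21}^*$ and $\max_iu_i^*\ge1$, every play on $\mathcal F$ costs at least $1$.

**Step 3: the first $p$ rounds.** Suppose the members used in these rounds are distinct. We show that, with probability at least $q^{-C}$, each of these rounds plays a new row on $\mathcal F$.

Suppose rows $1,\dots,\ell$ have each been played once on $\mathcal F$, with $1\le\ell<p$. Let $\bar{\boldsymbol\omega}$ collect the current member's average perturbations over these rows. Consider the conditions
$$\|\bar{\boldsymbol\omega}\|^2,\ \|\mathbf a\|^2\le K\ell,\qquad|\bar\omega_i|,\ |a_i|,\ |v_{kj}^0|\le b\ \text{ for all }i,k,j,\qquad|\langle\tilde{\mathbf y},\mathbf a\rangle|\le bY. \tag{S3}$$
The member is fresh, so $\mathbf a$ is standard normal and independent of $\tilde{\mathbf y}$. With $b=C_1\sqrt{\log(q\ell)}$, (S3) fails with probability at most $1/(10\ell^2)$.

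Assume (S3), and put $\Gamma=\|(u_1^*,\dots,u_\ell^*)\|/L$. By (E1) and (E2), $\Gamma^2\ge\min(\ell,K)$ and $\Gamma^2\ge\ell/(2L^2)$. Therefore
$$Y\ge\lambda^*L\Gamma-2\sqrt{K\ell}\ge\tfrac12\lambda^*L\Gamma,\qquad Y^2\ge(\lambda^*)^2\ell/8\ge2\|\mathbf a\|^2. \tag{S4}$$
Take $w=Y^{1/d}\ge L\Gamma^{1/d}/2$. Since $\log(q\ell)\le\log q+\log(2L^2)+2\log\Gamma$,
$$\rho=\frac b{c_0w}\le C_2\Big(\frac1K+\frac{\sqrt{\log L}}L\Big)\le\frac15 .$$
Lemma 1 applies and gives $|\hat\lambda|\ge(c_0/4)^{d-1}\lambda^*\Gamma^{1/2}$.

We next bound the fitted entries in played rows. For $i\le K$, (E2) gives $\epsilon_i^\#\le K$, so the average reward lies in $[-3\lambda^*L,0]$. By (S1), $\hat X_i\le2b$ and $|\hat X_i|\le3\lambda^*L+2b$. Since $\rho\le2b/(c_0L)$, (S2) shows that all fitted entries of this row are at most $C_3\lambda^*b$. For $K<i\le\ell$, (E3) bounds them by $C_3\lambda^*\sqrt{\log p}$. Also $b\le C_1\sqrt{2\log p}$. Thus all fitted entries of played rows are smaller than $|\hat\lambda|h$ whenever
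$$h\ge C_4b\quad(\ell\le K),\qquad\qquad h\ge C_4\Gamma^{-1/2}\sqrt{\log p}\quad(\ell>K).$$

Let $f=p-\ell$ be the number of unplayed rows. Choose $h=\max\{\sqrt{\log(f+1)},C_4b\}$ if $\ell\le K$, and $h=\sqrt{\log(f+1)}$ otherwise. The second choice is admissible because $\Gamma\ge\sqrt K$ when $K<\ell\le p/2$, and $\Gamma\ge\sqrt p/(2L)$ when $\ell>p/2$. Consider the event
$$\max_{i\text{ unplayed}}\operatorname{sgn}(\hat\lambda)\,u_i^0\ge h,\qquad\max_{i\text{ unplayed}}|u_i^0|\le4h. \tag{S5}$$
On this event some unplayed row has $\hat X_i\ge|\hat\lambda|h$. By (S2), entries of unplayed rows outside $\mathcal F$ are at most $\frac45|\hat\lambda|h$. The agent therefore plays a new row on $\mathcal F$.

The minimizer of (1) is almost surely unique. Indeed, the minimum minus the squared norm of the anchor is concave in the anchor, and the minimizer is unique wherever this function is differentiable. It follows that $\hat\lambda$ and the event (S3) are independent of the anchors of unplayed rows.

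For $h=\sqrt{\log(f+1)}$, (S5) has a positive probability that depends only on $f$. It fails with probability at most $\exp(-cf^{1/3})+2(f+1)^{-7}$, so the product of these probabilities over $f\ge1$ is a positive constant. In each of the at most $K$ rounds with a larger $h$, (S5) has probability at least $e^{-Ch^2}\ge q^{-C}$. Multiplying over the rounds proves the claim, with a constant that does not depend on $L$.

**Step 4: proof of (a).** Take $L=K\sqrt{\log q}$. Since $M\ge n^2$, the indices $m_1,\dots,m_n$ are distinct with probability at least $1/2$. Condition on this.

Consider a round $t>p$ in which all rows have been played and all plays lie on $\mathcal F$. Put $b=p^{1/(8d)}$. The member is fresh, so the following hold except with probability $Cpe^{-b^2/2}$: (S3) is true with $\ell=p$, and one of the $p/20$ rows in (E3) has $\bar\omega_i\ge0$.

By (S4), $w=Y^{1/d}\ge b^4$, so Lemma 1 applies with $\rho\le1/(c_0b^3)$. As $\lambda^*$ and $L$ are polylogarithmic in $p$, (S1) gives $|\hat X_i|\le3b$ for all $i$. By (S2), every fitted entry outside $\mathcal F$ is less than $1$. The row singled out above has $\hat X_i\ge(\lambda^*-3)/2-b/|\hat\lambda|>1$. The agent therefore stays on $\mathcal F$.

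Since $npe^{-b^2/2}=o(1)$, Steps 2 and 3 show that, with probability at least $q^{-C}$, $\mathcal E$ holds and all $n$ plays lie on $\mathcal F$. This proves (a).

**Step 5: proof of (b) for $M\ge p^2$.** Take $b=K'\sqrt{\log(np)}$, where the constant $K'$ is large relative to $K$, and take $L=K\sqrt{\log p}+K\sqrt b$. Both are at most $Cp^{1/(10d)}$, and $L$ is admissible in Step 2. Condition on an index sequence whose first $p$ terms are distinct. Such sequences have total probability at least $1/2$.

Members may now be reused, so we need bounds that hold for all counts $N_i$. For each member, let $\omega_i^\#$ be the supremum of its absolute running average perturbations in row $i$. We require of each of the at most $n$ members used that
$$\|\boldsymbol\omega^\#\|^2,\ \|\mathbf u^0\|^2\le Kp,\qquad\omega_i^\#,\ |u_i^0|,\ |v_{kj}^0|\le b,\qquad|\langle\mathbf u^*,\mathbf u^0\rangle|\le b\|\mathbf u^*\|.$$
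The last condition depends on the numbering of the rows. A member acts at most once in the first $p$ rounds, so given all other randomness there are at most $p^d$ possible numberings. By a union bound, some requirement fails with probability at most $Cnp^de^{-b^2/2}+2ne^{-p}$. For large $K'$ this is less than half the success probability in Step 3.

Assume the requirements hold, Step 3 succeeds, and all plays before round $t>p$ lie on $\mathcal F$. Then (S4) holds with $\ell=p$. Since $\|\mathbf u^*\|\le2L\sqrt p$,
$$|\langle\tilde{\mathbf y},\mathbf u^0\rangle|\le2\lambda^*Lb\sqrt p+2Kp\le3Kp,\qquad Y^2\ge L^{2(d-1)}p/8.$$
Lemma 1 applies with $w=L^2/(24K)$, and $\rho\le24/(c_0K)<1/12$. By (S1), $|\hat X_i|\le3\lambda^*L$ for all $i$, and $\hat X_p\ge\lambda^*L/4$. By (S2), the agent stays on $\mathcal F$.

Hence $\mathrm{BR}_n\ge e^{-CL^2}q^{-C}n$. Since $L^2\le C\log p+C\sqrt{\log n}$, part (b) follows. ∎

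### S.1.2 Proof of Theorem 2

Call the rule "give action $a$ to the users in $G_a$" the *reference policy*. We couple the algorithm with a reference run that has the same contexts, noise, anchors, perturbations and member indices. The plays of the reference run depend only on the contexts. We show that on a suitable event the selected member recommends the reference action in every round of that run. By induction, the two runs then coincide.

**Step 1: the event.** Let $\mathcal E_0$ be the event that $v_2^*-v_1^*\ge\tau$ and $|v_a^*-1|\le L\tau$ for $a=1,2$. Since $v_2^*-v_1^*\sim N(-z\tau,2\tau^2)$, we have $\mathbb P(\mathcal E_0)\ge p^{-9/4-o(1)}$.

Put $\mu_1=1$ and $\mu_2=-2$. In round $t$ of the reference run, let $T_a\subset G_a$ be the users seen so far, and let $\ell_a=|T_a|$. For $i\in T_a$, write the average perturbed reward of member $m_t$ as $\tilde y_i=s^*u_i^*v_a^*+\xi_i$. Let $\mathcal E_1$ be the event that the following hold for all $t\le n$ and $a=1,2$, with the anchors of $m_t$.

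- **(i)** $|u_i^*-\mu_a|\le1/L$ and $|u_i^0-\mu_a|\le1/L$ for $i\in G_a$. Also $|v_a^0-1|\le2L\tau$, and $|\xi_i|\le2L^2$ for $i\in T_a$.
- **(ii)** If $\ell_a\ge1$, then $D_a:=\ell_a^{-1}\sum_{i\in T_a}u_i^*(u_i^*-u_i^0)$ satisfies $|D_a-\kappa^2|\le C\kappa L/\sqrt{\ell_a}$.
- **(iii)** If $t\le p$, then $v_1^0-v_2^0\ge\tau$.
- **(iv)** If $t>L^7$, then $\ell_a\ge\min(t,p)/50$.

For a fixed $t$, (i) and (ii) fail with probability at most $Cpe^{-L^2/2}$. For (ii), apply (F1) after writing each summand as $\mu_a\kappa(g-g')+\kappa^2g(g-g')$, with $g,g'$ independent standard normals. Condition (iii) fails with probability at most $p^{-2}$ per round. For (iv), each of the first $p/4$ rounds brings a new user of $G_a$ with conditional probability at least $1/5$, so the failure probability is at most $e^{-cL^7}$.

Since $n\le e^L$, we get $\mathbb P(\mathcal E_1)=1-o(1)$. The event $\mathcal E_1$ does not involve $\mathbf v^*$, so it is independent of $\mathcal E_0$. From now on assume both events hold.

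It suffices to show that the fit has $\hat s>0$, $\hat v_1>\hat v_2$, and $\operatorname{sgn}\hat u_i=\operatorname{sgn}\mu_a$ for $i\in G_a$. In round 1 this follows from (i) and (iii). Let $t\ge2$.

**Step 2: location of the minimizers.** Up to an additive constant, the objective is
$$J=\sum_a\sum_{i\in T_a}N_i(\tilde y_i-su_iv_a)^2+\kappa^{-2}\|\mathbf u-\mathbf u^0\|^2+\tau^{-2}\|\mathbf v-\mathbf v^0\|^2 .$$
We have $\tilde y_i=s^*(\mu_a+O(1/L))$. Take $s=s^*$ and $\mathbf v=\mathbf v^0$, fit the seen users exactly, and leave the other users at their anchors. This gives $J\le CL^2(\ell_1+\ell_2)$.

Any point satisfying this bound has $\|\mathbf v-\mathbf v^0\|\le C\tau L\sqrt p=CL^{-3}$. It also has a seen user whose two terms in $J$ sum to at most $CL^2$. For that user, $|u_i-u_i^0|\le C/L$ and $|\tilde y_i-su_iv_a|\le CL$. Hence $s=s^*(1+O(1/L))$. The sublevel set is therefore compact, minimizers exist, and $\hat s>0$.

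Put $\hat\lambda_a=\hat s\hat v_a$ and $\beta_a=s^*v_a^*/\hat\lambda_a=1+O(1/L)$. Since $s^*\ge L^8$, stationarity in $u_i$ gives
$$\hat u_i=\frac{N_i\hat\lambda_a\tilde y_i+\kappa^{-2}u_i^0}{N_i\hat\lambda_a^2+\kappa^{-2}}=\beta_au_i^*+O(L^{-6}),\qquad i\in T_a. \tag{S6}$$
Unseen users have $\hat u_i=u_i^0$. All user signs are therefore as required.

**Step 3: balance identities.** The following identities are analogues of the balance relations for homogeneous models (Du et al., 2018). Define
$$\Lambda_a=\kappa^{-2}\sum_{i\in T_a}\hat u_i(\hat u_i-u_i^0).$$
The loss is unchanged if $v_a$ is multiplied by a scalar and $(u_i)_{i\in T_a}$ is divided by it. Stationarity thus gives $\tau^{-2}\hat v_a(\hat v_a-v_a^0)=\Lambda_a$. Rescaling $s$ against all seen users gives $\Lambda_1+\Lambda_2=0$. Consequently,
$$\hat v_1-\hat v_2=v_1^0-v_2^0+\tau^2\Lambda_1\Big(\frac1{\hat v_1}+\frac1{\hat v_2}\Big). \tag{S7}$$

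If $t\le L^7$, then $|\Lambda_1|\le C\kappa^{-2}L^7/L=CL^{10}$. The last term of (S7) is then $o(\tau)$, and (iii) gives $\hat v_1>\hat v_2$.

Now let $t>L^7$. By (ii) and (iv), $D_a=\kappa^2(1+o(1))$. Put $S_a=\ell_a^{-1}\sum_{i\in T_a}(u_i^*)^2=\mu_a^2+o(1)$. Substituting (S6) in $\Lambda_a$ yields
$$\kappa^2\Lambda_a/\ell_a=\beta_a\{(\beta_a-1)S_a+D_a\}+O(L^{-6}).$$
Divide by $\beta_aS_a$ and subtract the two equations. Using $\Lambda_2=-\Lambda_1$ and $\mu_1^{-2}-\mu_2^{-2}=3/4$,
$$\frac{\beta_1-\beta_2}{\kappa^2}=\Lambda_1\Big(\frac1{\ell_1\beta_1S_1}+\frac1{\ell_2\beta_2S_2}\Big)-\frac34+o(1). \tag{S8}$$

Suppose $\hat v_1\le\hat v_2$. Then $\beta_1/\beta_2\ge v_1^*/v_2^*\ge1-3L\tau$, so the left side of (S8) is at least $-o(1)$. Hence $\Lambda_1\ge c\min(\ell_1,\ell_2)\ge c\min(t,p)$, and (S7) gives
$$\hat v_1-\hat v_2\ge v_1^0-v_2^0+c\tau^2\min(t,p).$$
For $t\le p$ this is positive by (iii). For $t>p$ it is at least $-4L\tau+cL^4\tau>0$. Both cases contradict the supposition.

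**Step 4: regret.** On $\mathcal E_0\cap\mathcal E_1$ the algorithm follows the reference policy for all $n$ rounds. Since $v_2^*-v_1^*\ge\tau$, this policy is wrong for every user, and each round costs at least $s^*\tau/2\ge p^{-1/4}/2$. Thus $\mathrm{BR}_n\ge p^{-5/2-o(1)}n\ge n/p^3$. ∎

### S.1.3 Proof of Theorem 3

**The instance.** Let $\alpha_1=2$ and $\alpha_i=(-1)^i/4$ for $i\ge2$. Define
$$\mathbf B=\tfrac12(\mathbf 1\mathbf 1^\top-\boldsymbol\alpha\boldsymbol\alpha^\top),\qquad\mathcal X_{\cdot\cdot1}=\mathbf B+2\mathbf e_1\mathbf e_1^\top,\qquad\mathcal X_{\cdot\cdot2}=\mathbf 0.$$
Write $*=(1,1)$ and $\Omega=[p]^2\setminus\{*\}$. Then $B_x\in[1/4,3/4]$ for $x\in\Omega$, while $B_*=-3/2$ and $\mathcal X_{*,1}=1/2$.

Let $\eta=H^{-K}$ for a large absolute constant $K$, and assume $n\ge H^{5K}$. For $t\le n/2$ the context is uniform on $\Omega$. For $t>n/2$ it equals $*$ with probability $\eta$ and is otherwise uniform on $\Omega$. Below, $\mathrm{poly}$ denotes a quantity bounded by a power of $H$ whose exponent does not depend on $K$. We choose $K$ so that every term $\mathrm{poly}\cdot\sqrt\eta$ is $o(1)$.

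Let $\mathbf P_0$ and $\mathbf P_1$ be the orthogonal projections onto $\mathrm{span}(\mathbf 1,\boldsymbol\alpha)$ and $\mathrm{span}(\mathbf 1,\boldsymbol\alpha,\mathbf e_1)$. Define
$$\Pi_j\mathbf Z=\mathbf Z-(\mathbf I-\mathbf P_j)\mathbf Z(\mathbf I-\mathbf P_j).$$
These are orthogonal projections onto matrix spaces of dimensions $4p-4$ and $6p-9$. The smallest eigenvalue of the Gram matrix of $\mathbf 1,\boldsymbol\alpha,\mathbf e_1$ tends to $1$. So the nonzero singular values of $\mathbf B$, and of $\mathbf B+h\mathbf e_1\mathbf e_1^\top$ for every $h\ge3/2$, are at least $1/4$.

**Step 1: a good event.** Put $\nu^2=1+\tilde\sigma^2$. In round $t$, let $N_I$ be the number of earlier plays of entry $I$, and let $W_I$ be the sum of $\epsilon_s+\omega_{sm_t}$ over those plays. Write the anchors of $m_t$ as $\sigma_k\mathbf G_k$, with $\mathbf G_k$ standard Gaussian. Let $N$ be the expected number of earlier visits to a given $x\in\Omega$, and put $t_0=\lceil\eta n/(4p^2)\rceil$.

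For $t>n/2$ define
$$Z_x=\frac{W_{x,1}+W_{x,2}}{\sqrt{N_{x,1}+N_{x,2}}}\qquad(x\in\Omega),$$
and let $Z_*$ be an independent $N(0,\nu^2)$ variable. Each $Z_x$ sums over all visits to $x$, whichever action was taken. Given the member indices and a context sequence that visits all of $\Omega$, the matrix $\mathbf Z$ therefore has independent $N(0,\nu^2)$ entries.

With probability $1-o(1)$, the following hold for all $t\le n$.

- **(i)** $W_I^2\le0.01\,p\nu^2N_I$ for all $I$, and $\big(\sum_{x\in\Omega}W_{x,2}B_x\big)^2\le10^{-4}p\nu^2\sum_{x\in\Omega}N_{x,2}$.
- **(ii)** Each column of $\mathbf G_1$ and $\mathbf G_2$ has squared norm in $[0.9p,1.1p]$, and $\|\mathbf P_1\mathbf G_1\|_F^2+\|\mathbf P_1\mathbf G_2\|_F^2+\|\mathbf G_3\|_F^2\le0.01p$.
- **(iii)** If $t\ge t_0$, each $x\in\Omega$ has been visited $(1\pm\eta)N$ times. The context $*$ occurs at least $\eta n/4$ times in total.
- **(iv)** If $t>n/2$, then $\|\mathbf Z\|_F\le2p\nu$ and
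$$\|\Pi_1\mathbf Z\|_F^2\le6.1p\nu^2,\qquad\|\Pi_0\mathbf Z\|_F^2+\|\mathbf Z-\Pi_0\mathbf Z\|_{\rm op}^2-Z_*^2\ge7.8p\nu^2.$$

To verify (i), fix a member. Each sum, stopped after $k$ relevant plays, is a martingale with sub-Gaussian variance proxy at most $k\nu^2$. Take a union bound over entries, over $k\le n$ and over the at most $n$ members used. The other statements follow from Chernoff bounds, (F1) and (F3). Each individual failure probability is at most $2e^{-c'p}$ for an absolute $c'>0$, so $n\le e^{cp}$ with small $c$ suffices.

We need one more condition. Put $D=H^6$. Call a round *risky* if $\sum_{x\in\Omega}N_{x,2}\le64D$ and the fitted value of action 2 is at least that of action 1 at every $x\in\Omega$. This is determined before the context is drawn. A risky round increases $\sum_{x\in\Omega}N_{x,2}$ with probability at least $1/3$. The expected number of risky rounds is therefore at most $3(64D+1)$. Hence, except with probability $3\eta(64D+1)=o(1)$:

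- **(v)** The context $*$ never occurs in a risky round.

Assume (i)–(v) from now on.

**Step 2: a crude bound on the fit.** Suppose $(*,1)$ has not yet been played. The rewards so far then have the means given by the tensor $\mathcal X^\circ$ with slices $(\mathbf B,\mathbf 0)$. With $\Delta=\mathcal Y-\mathcal X^\circ$, the objective equals a constant plus $\mathcal L+\mathcal P$, where
$$\mathcal L=\sum_I(N_I\Delta_I^2-2W_I\Delta_I),\qquad\mathcal P=\sigma^2\sum_k\big(\|\mathbf U_k/\sigma_k-\mathbf G_k\|_F^2-\|\mathbf G_k\|_F^2\big).$$
Because the core is free, any admissible $\mathcal Y$ can be represented with arbitrarily small factors, and so with $\mathcal P$ arbitrarily close to $0$. Taking $\mathcal Y=\mathcal X^\circ$ shows that $\inf(\mathcal L+\mathcal P)\le0$.

On the other hand, $\mathcal P\ge-7p\sigma^2$ by (ii). By (i), each summand of $\mathcal L$ is at least $N_I\Delta_I^2/2-0.02p\nu^2$. The fit therefore satisfies
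$$\sum_IN_I\hat\Delta_I^2\le D. \tag{S9}$$

If some $x\in\Omega$ has $N_{x,1}<64D$ in round $t_0$, then by (iii) the regret is already at least $\frac14\{t_0/(2p^2)-64D\}\ge n/H^C$. So assume that $N_{x,1}\ge64D$ for all $x\in\Omega$ from round $t_0$ on.

Let $\mathbf F$ be the first slice of the fit. By (S9), $F_x\ge1/8$ on $\Omega$. The third mode has rank one, so the second slice is $\rho\mathbf F$ for a scalar $\rho$. If $\rho\ge1$, then (S9) gives $\sum_{x\in\Omega}N_{x,2}\le64D$, and the round is risky. If $\rho<1$, action 1 is chosen at every $x\in\Omega$. It follows that $\sum_{x\in\Omega}N_{x,2}\le\max(t_0,64D+1)=t_0$ as long as $(*,1)$ is unplayed.

Now let $t>n/2$, so that $1\le t_0\le\eta N$. By (i) and (iii), $N_{x,1}=(1+O(\eta))N$ and $|W_{x,1}/\sqrt N-Z_x|\le\mathrm{poly}\cdot\sqrt\eta$. Suppose a first slice equals $\mathbf B+\mathbf V/\sqrt N$ on $\Omega$, with $\|\mathbf V\|_F\le\mathrm{poly}$. Its contribution to $\mathcal L$ is then
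$$\sum_{x\in\Omega}(V_x^2-2Z_xV_x)+o(1). \tag{S10}$$

**Step 3: the value of an optimistic fit.** Suppose $F_*\ge0$. Write
$$\mathbf F=\mathbf B+h\mathbf e_1\mathbf e_1^\top+\mathbf V/\sqrt N,\qquad h\ge3/2,\quad V_*=0.$$
By (S9), $\|\mathbf V\|_F^2\le2D$. Split $\mathbf F$ into blocks according to $\mathbf P_1$ and $\mathbf I-\mathbf P_1$. The leading $3\times3$ block $\mathbf F_{11}$ has inverse of norm at most $8$, uniformly in $h$. Since $\operatorname{rank}\mathbf F\le3$, we have $\mathbf F_{22}=\mathbf F_{21}\mathbf F_{11}^{-1}\mathbf F_{12}$. Thus
$$\|\mathbf V-\Pi_1\mathbf V\|_F\le8\|\mathbf V\|_F^2/\sqrt N\le\mathrm{poly}\cdot\sqrt\eta .$$
By (S10) and (iv), the first slice contributes at least $-\|\Pi_1\mathbf Z\|_F^2-o(1)\ge-6.1p\nu^2-o(1)$ to $\mathcal L$.

By (i), the entry $(*,2)$ contributes at least $-0.01p\nu^2$. The rest of the second slice contributes zero if it is unplayed. Otherwise, minimizing over $\rho$ shows that it contributes at least
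$$-\frac{\big(\sum_{x\in\Omega}W_{x,2}F_x\big)^2}{\sum_{x\in\Omega}N_{x,2}F_x^2}\ge-0.01p\nu^2 .$$
Here we used (i), $F_x\ge1/8$ and $|F_x-B_x|\le\mathrm{poly}\cdot\sqrt\eta$ on $\Omega$.

Finally, $\mathbf F$ has rank exactly three, so $\hat{\mathbf U}_1$ and $\hat{\mathbf U}_2$ span its column and row spaces. The column space is the graph of $\mathbf F_{21}\mathbf F_{11}^{-1}$, so its projection is within $\mathrm{poly}\cdot\sqrt\eta$ of $\mathbf P_1$. The same holds for the row space. If $\mathbf P$ projects onto the column space of $\mathbf U$, then $\|\mathbf U-\mathbf G\|_F^2-\|\mathbf G\|_F^2\ge-\|\mathbf P\mathbf G\|_F^2$. Hence (ii) gives $\mathcal P\ge-0.02p\sigma^2$. Altogether,
$$\mathcal L+\mathcal P\ge-6.2p\nu^2-0.02p\sigma^2. \tag{S11}$$

**Step 4: two competitors.** Now split matrices according to $\mathbf P_0$ and $\mathbf I-\mathbf P_0$. Put $\delta=N^{-1/2}$, and let $\mathbf Z^{(1)}$ be a best rank-one approximation of $\mathbf Z_{22}$. The matrix
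$$\begin{pmatrix}\mathbf B_{11}+\delta\mathbf Z_{11}&\delta\mathbf Z_{12}\\ \delta\mathbf Z_{21}&\delta^2\mathbf Z_{21}(\mathbf B_{11}+\delta\mathbf Z_{11})^{-1}\mathbf Z_{12}+\delta\mathbf Z^{(1)}\end{pmatrix}$$
has rank at most three. It equals $\mathbf B+\delta\mathbf V'$, where $\mathbf V'$ is within $\mathrm{poly}\cdot\sqrt\eta$ of $\Pi_0\mathbf Z+\mathbf Z^{(1)}$. Use it as the first slice, with a zero second slice and factors tending to zero. Since $(V_*')^2-2Z_*V_*'\ge-Z_*^2$, (S10) and (iv) give
$$\inf(\mathcal L+\mathcal P)\le-\|\Pi_0\mathbf Z\|_F^2-\|\mathbf Z-\Pi_0\mathbf Z\|_{\rm op}^2+Z_*^2+o(1)\le-7.7p\nu^2 .$$

Next represent $\mathcal X^\circ$ using only two columns of $\mathbf U_1$. Set the unused column equal to its anchor, and let all other factor columns tend to zero. By (ii), $\inf(\mathcal L+\mathcal P)\le-0.9p\sigma^2$.

Averaging the two bounds with weights $0.9$ and $0.1$ gives
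$$\inf(\mathcal L+\mathcal P)\le-6.9p\nu^2-0.09p\sigma^2 .$$
The fit is within $1$ of the infimum, so this contradicts (S11). Hence $F_*<0$.

**Step 5: regret.** Suppose the context is $*$ and $(*,1)$ is still unplayed. By (v) the round is not risky, so $\rho<1$. Since $F_*<0$, we get $\rho F_*>F_*$, and the agent chooses action 2. By induction, $(*,1)$ is never played. By (iii), $\mathrm R_n\ge\eta n/8$.

In both cases of Step 2, $\mathrm R_n\ge n/H^C$ on the good event. Taking expectations and enlarging $C$ completes the proof. ∎

## S.2 Proof of Lemma 1

The objective is coercive, so minimizers exist. After minimizing over $\mathbf u$ and the unused coordinates, it equals, up to a constant,
$$\Phi(\lambda)+\sum_{k\ge2}(v_{k1}-v_{k1}^0)^2,$$
with $\Phi$ as in (3). Since $0<1/N_i\le1$,
$$\|\mathbf a\|^2+\frac{Y^2-\|\mathbf a\|^2-2\lambda\langle\tilde{\mathbf y},\mathbf a\rangle}{1+\lambda^2}=\frac{\|\tilde{\mathbf y}-\lambda\mathbf a\|^2}{1+\lambda^2}\le\Phi(\lambda)\le\|\tilde{\mathbf y}/\lambda-\mathbf a\|^2,$$
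where the upper bound is for $\lambda\neq0$.

Consider the point with $|v_{k1}|=Y^{1/d}$ for all $k\ge2$, with signs chosen so that $\lambda\langle\tilde{\mathbf y},\mathbf a\rangle\ge0$. Since $b\le Y^{1/d}$, its objective value is at most $\|\mathbf a\|^2+4dY^{2/d}$. Every minimizer therefore satisfies
$$\frac{Y^2/2-2|\hat\lambda|Y^2/w^{d-1}}{1+\hat\lambda^2}\le4dY^{2/d}.$$
So either $|\hat\lambda|\ge w^{d-1}/8$, or $1+\hat\lambda^2\ge Y^{2-2/d}/(16d)\ge w^{2d-2}/(16d)$. Since $w\ge18\sqrt d$, both cases give $|\hat\lambda|\ge w^{d-1}/(6\sqrt d)$. Hence
$$v_{\max}:=\max_k|\hat v_{k1}|\ge w/(6\sqrt d)=3c_0w\ge3b.$$

Multiplying one $v_{k1}$ by a scalar and dividing another by it leaves $\lambda$ unchanged. By stationarity, $\hat v_{k1}(\hat v_{k1}-v_{k1}^0)$ is thus the same for all $k$. At the largest coordinate this quantity is at least $\frac23v_{\max}^2$. At coordinate $k$ it is at most $\frac43v_{\max}|\hat v_{k1}|$. Therefore $|\hat v_{k1}|\ge v_{\max}/2\ge c_0w$. ∎

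## S.3 Auxiliary Results

### S.3.1 Proof of Proposition 1

Put $w_N=\sqrt{6\log(2Qn)/N}$. Let $U_t(I)$ be the average reward of entry $I$ plus $w_{N_I}$ if $I$ has been played, and $\beta$ otherwise. Let $\bar\epsilon_{I,N}$ be the average noise in the first $N$ plays of $I$. The variable $\zeta=\max_{I,\,N\le n}(|\bar\epsilon_{I,N}|-w_N)_+$ has $\mathbb E\zeta\le1/n$.

Under Thompson sampling, $I_t$ and $I_t^*$ have the same law given the history and the context. Hence
$$\mathrm{BR}_n=\sum_t\mathbb E\{\mathcal X_{I_t^*}-U_t(I_t^*)\}+\mathbb E\sum_t\{U_t(I_t)-\mathcal X_{I_t}\}.$$
Each term of the first sum is at most $\mathbb E\zeta+\mathbb E(\|\mathcal X\|_\infty-\beta)_+\le2/n$. In the second sum, first plays contribute at most $Q(\beta+\|\mathcal X\|_\infty)$. The other plays contribute at most $n\zeta+2\sum_tw_{N_{I_t}}\le n\zeta+C\sqrt{Qn\log(Qn)}$. Taking expectations gives the bound. ∎

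### S.3.2 Proof of Corollary 1

Let $\mathcal F$ be the fiber through the first action in the setting of Theorem 1(a), and the set of reference entries in the setting of Theorem 2. Let $\mathcal T_t$ be the event that all plays before round $t$ lie in $\mathcal F$. For $t\ge2$, both are determined by the history. Since $\mathbf d_{\rm H}$ dominates the total variation distance,
$$\mathbb E\,\mathbf d_{\rm H}(P_t^*\|\bar P_t)\ge\mathbb E\big[\mathbf 1_{\mathcal T_t}\{P_t^*(\mathcal F^c)-\bar P_t(\mathcal F^c)\}\big]=\mathbb P(\mathcal T_t,\ I_t^*\notin\mathcal F)-\mathbb P(\mathcal T_t\setminus\mathcal T_{t+1}).$$
The proofs of the two theorems bound the first probability below by $q^{-C}$ and $p^{-3}$, respectively. The events $\mathcal T_t\setminus\mathcal T_{t+1}$ are disjoint. Summing over $2\le t\le n$ gives the result. ∎

### S.3.3 Normalized Anchors

Suppose each anchor column is rescaled to unit length before it is used in (1).

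For Theorem 2, rescale each factor prior so that its mean vector has unit length, and compensate in the core. The law of $\mathcal X$ is unchanged. On $\mathcal E_1$, every anchor then has length $1+o(1)$. With a free core, normalization is equivalent to multiplying the two penalty weights by $1+o(1)$. This multiplies the last term of (S7) by $1+o(1)$ and leaves the other estimates intact, so Theorem 2 still holds.

For Theorem 3, put $\theta=\max(\sigma^2/\sigma_1^2,\sigma^2/\sigma_2^2)$, and assume $\theta\le H^2$ and $\sigma^2/\sigma_3^2\le p/100$. Then (S9) is unchanged. The penalty bound in Step 3 becomes $\mathcal P\ge-0.02\theta-0.01p$. The second competitor in Step 4, built in the mode that attains $\theta$, has value $-\theta$. The same comparison proves Theorem 3 for normalized anchors under these two conditions.
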